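\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Y}{\widetilde{\mathcal{Y}}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\tF}{{\rm F}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}

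\title{The Price of Smoothness in Overcomplete\\ Functional Tensor Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many components the functional tensor singular value decomposition of Han, Shi and Zhang can recover. We consider two tabular modes of dimension $p$, Gaussian singular vectors, comparable weights, and a rank $r$ between $p$ and $p^2$. In this regime smoothness is a handicap. For every collection of singular functions in a Sobolev ball of order $\alpha$, the mean squared error of the singular vectors is at least of order $\min\{1,(r/p)^{2\alpha}/S\}$, where $S$ is the signal-to-noise ratio. In the periodic Sobolev ball we construct functions that attain this rate up to a constant, when $p\log p\le r\le cp^2$, $S\le p^{10}$, and the grid has $n\gtrsim (r/p)\log p$ points. The same rate holds for functions drawn from a known Gaussian process of smoothness $\alpha$. For such functions we also identify a computational threshold. Up to subpolynomial factors, a component with twice the weight of the others can be found in polynomial time if $S\gg (r/p)^{4\alpha+1}$ and $n\gg(r/p)^2$, and all low-degree polynomial estimators fail if either inequality is reversed.
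\end{abstract}

\section{Introduction}\label{sec:intro}

Many longitudinal datasets are arrays with two discrete indices and one continuous index. To reduce their dimension, \citet{hsz} proposed the \emph{functional tensor singular value decomposition} (FTSVD). With equal tabular dimensions and no remainder term, their model is
\begin{equation}\label{eq:model}
\Y_{ijk}=\sum_{l=1}^r\lambda_l\,(a_l)_i\,(b_l)_j\,\xi_l(s_k)+\varepsilon_{ijk},\qquad i,j\in[p],\quad k\in[n].
\end{equation}
The singular vectors $a_l,b_l$ lie in $\R^p$, the singular functions $\xi_l$ are smooth, $s_1,\dots,s_n$ are time points, and the noise has variance $\tau^2$. Unlike the rank of a matrix, $r$ may exceed $p$, in which case the decomposition is called \emph{overcomplete}. Both applications that motivated the model suggest looking at large ranks.
\begin{itemize}
\item \emph{Longitudinal microbiome studies.} A component links a group of subjects, a group of taxa and a trajectory, and there can be many such links. The three components that \citet{hsz} fit to infant gut data account for 31\% of the variation.
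\item \emph{Dynamic networks.} A component is a community with its own activity curve. Communities that overlap can outnumber the vertices.
\end{itemize}

Algebra puts little restriction on the rank. Proposition 1 of \citet{hsz} already allows $r>p$, and generic tabular tensors with enough slices are identifiable up to ranks of order $p^2$ \citep{bco}. A functional mode supplies as many slices as we care to observe. The estimation theory is much more limited. In terms of the signal-to-noise ratio (SNR)
\begin{equation}\label{eq:S}
S:=\frac{n\lambda^2}{p\,\tau^2},
\end{equation}
where $\lambda$ is the scale of the weights $\lambda_l$, the parametric term in Theorem 1 of \citet{hsz} is of order $S^{-1/2}$. For a fixed kernel, however, that theorem applies only to bounded ranks (Section \ref{sec:range}). It is natural to ask how far it can be extended.

We answer this question in the overcomplete regime. The mechanism is as follows. Smooth functions crowd into a few low frequencies, and $d$ frequencies can separate only about $pd$ components. The components must therefore be told apart at frequencies beyond $r/p$, where smooth functions have little energy. For Gaussian singular functions, low-degree polynomials separate only about $p\sqrt d$ components with $d$ frequencies, and must go out to frequency $(r/p)^2$. Table \ref{tab} shows the resulting thresholds.

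\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & SNR $S$ & Grid size $n$\\
\midrule
Statistical threshold & $(r/p)^{2\alpha}$ & $r/p$\\
Computational threshold & $(r/p)^{4\alpha+1}$ & $(r/p)^2$\\
\bottomrule
\end{tabular}
\caption{Thresholds, up to factors $p^{o(1)}$, for Gaussian singular vectors, Gaussian singular functions of smoothness $\alpha$, and $r\asymp p^{1+\gamma}$ with $0<\gamma<1$ (Corollary \ref{cor:phase}). The second row concerns a leading component of doubled weight. Its upper bound is a polynomial-time algorithm, and its lower bound is for low-degree polynomials.}\label{tab}
\end{table}

\subsection{Contributions}

We make three contributions, all for Gaussian singular vectors and weights within a factor of two of each other. First, we prove a lower bound that holds for \emph{every} collection of singular functions, even if the functions are known (Theorem \ref{thm:lower}). In a Sobolev ball of order $\alpha$, it multiplies the error $S^{-1/2}$ by $(r/p)^\alpha$. No separation assumption on the functions can avoid this factor.

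Second, we show that the bound is sharp up to a constant for $p\log p\le r\le cp^2$, provided $n\gtrsim(r/p)\log p$ and $S\le p^{10}$ (Theorem \ref{thm:upper} and Corollary \ref{cor:rate}). It is attained by an example in the periodic Sobolev ball and by sample paths of a known Gaussian process. The estimator is a posterior draw and is not known to be efficiently computable. Its analysis is an induction on the dimensions of the tensor and loses no logarithmic factor.

Third, for Gaussian singular functions and a leading component of doubled weight, we prove a low-degree lower bound and give a spectral algorithm with the same exponents (Theorems \ref{thm:lowdeg} and \ref{thm:spectral}). The ratio of the two SNR thresholds is $(r/p)^{2\alpha+1}$, so the gap widens as the functions become smoother.

\subsection{Related Work}

Work on \emph{functional tensor decomposition} after \citet{hsz} includes methods for unaligned time points \citep{larsen,tkz} and a functional SVD with one tabular mode \citep{tsz}. \citet{tckz} study the statistical optimality of tabular CP decomposition. We know of no earlier result on how smoothness limits recovery when the rank exceeds the tabular dimensions.

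There is a large literature on \emph{overcomplete tabular tensors}. For $p\times p\times p$ tensors, \citet{bcv} give a robust form of Kruskal's theorem, which covers ranks of order $p$. Random tensors can be decomposed efficiently up to rank about $p^{3/2}$ \citep{gema,mss}, and \citet{jmx} go further in subexponential time. The closest result to Theorem \ref{thm:lowdeg} is that of \citet{wein}, who showed that low-degree polynomials cannot find a slightly enlarged component of a noiseless symmetric random tensor when $r\gg p^{3/2}$. We adopt his formulation through a leading component. In our problem the third mode has no prescribed dimension. Its usable dimension is set jointly by the smoothness, the noise and the rank, and this produces the exponents in Table \ref{tab}.

Our proofs borrow several ideas. The exchangeability of the truth and a posterior draw, and the deletion of one slice at a time, come from the cavity method; see \citet{lesieur} for its setting in tensor estimation and \citet{cai} for leave-one-out arguments. Cumulant bounds for low-degree estimation are due to \citet{sw}. Projecting on an orthonormal family in the latent variables follows \citet{wein} and \citet{sohn}, and \citet{cv} combine such a projection with diagonal dominance, as we do. Our spectral algorithm uses a contraction of two copies of the tensor that is familiar from \citet{hss}, \citet{gema} and \citet{ms}.

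\section{Overcomplete Functional Tensor Model}\label{sec:model}

\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean, spectral or $\cL^2([0,1])$ norm according to the argument, $\|\cdot\|_\tF$ for the Frobenius norm, and $M^+$ for the pseudoinverse. Outer and Kronecker products are $\circ$ and $\otimes$, and $\cT\times_3z=\sum_kz_k\cT_{\cdot\cdot k}$. For a function $f$, put $(f)_n=(f(s_1),\dots,f(s_n))^\top$. The positive constants $c,C$ may change between occurrences.

Let $\dist(u,v)$ be the sine of the angle between two vectors or functions. It is a metric on lines, and
\begin{equation}\label{eq:sine}
\|v\|\dist(u,v)=\min_{x\in\R}\|v-xu\|.
\end{equation}
For unit vectors with $\langle u,v\rangle\ge0$ we have $\|u-v\|^2\le2\dist^2(u,v)$.

Let $\cH$ be a reproducing kernel Hilbert space (RKHS) whose kernel has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$, so that $\|f\|_\cH^2=\sum_k\langle f,\phi_k\rangle^2/\mu_k$. The singular functions of \citet{hsz} belong to
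\[
\mathcal F=\{f:\ \|f\|=1,\ \|f\|_\cH\le C_\xi\}.
\]
If $P_m$ is the projection on the span of $\phi_1,\dots,\phi_m$, then
\begin{equation}\label{eq:width}
\|f-P_mf\|^2\le C_\xi^2\mu_{m+1}\qquad\text{for all }f\in\mathcal F.
\end{equation}
The periodic Sobolev space of order $\alpha>1/2$ has $\mu_k\asymp k^{-2\alpha}$ and uniformly bounded $\phi_k$.

\subsection{Random Singular Vectors}\label{sec:setting}

The following setting is in force throughout. In \eqref{eq:model}, $p$ is larger than a constant, $p\le r\le p^2$, $\lambda_l\in[\lambda,2\lambda]$ and $\tau>0$. The vectors $a_l,b_l\sim N(0,I_p/p)$, the time points $s_k\sim{\rm Unif}(0,1)$ and the errors $\varepsilon_{ijk}\sim N(0,\tau^2)$ are mutually independent. The collection $(\xi_1,\dots,\xi_r)$ is either fixed, or random and independent of all these variables. Thus the singular vectors have uniform directions, as in the simulations of \citet{hsz}, and lengths close to one.

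An estimator is a possibly randomized function of $\Y$ and the grid. It may use $r$, $\tau$, the $\lambda_l$ and the law of the functions. We study the optimal risk
\[
\Risk=\inf_{\hat a,\hat b}\ \E\min_\pi L_\pi,\qquad
L_\pi=\frac1r\sum_{l=1}^r\left\{\dist^2(\hat a_{\pi(l)},a_l)+\dist^2(\hat b_{\pi(l)},b_l)\right\},
\]
where $\pi$ ranges over the permutations of $[r]$.

\subsection{Range of the Existing Guarantee}\label{sec:range}

The incoherence condition of \citet[Assumption 2]{hsz} makes the Gram matrix of $\xi_1,\dots,\xi_r\in\mathcal F$ at least $I/2$. With $m=\lfloor r/2\rfloor$, the Eckart--Young theorem then gives $\sum_l\|\xi_l-P_m\xi_l\|^2\ge r/4$, and \eqref{eq:width} gives $\mu_{m+1}\ge1/(4C_\xi^2)$. Hence $r$ is bounded once the kernel and $C_\xi$ are fixed. A theory for large ranks must allow strongly correlated singular functions.

\section{Methods for Overcomplete FTSVD}\label{sec:method}

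Our methods are designed for singular functions drawn from a centered Gaussian process with covariance $\mathbb G(s,s')=\sum_kw_k\phi_k(s)\phi_k(s')$.

\medskip
\noindent{\bf Whitening.} The RKHS update of \citet{hsz} damps high frequencies. We instead amplify them, up to a cutoff $d$, so that all retained frequencies carry equal signal. Algorithm \ref{alg:white} does this and adds a little noise to make the errors isotropic. By Lemma \ref{lm:reduce}, its output has the form
\begin{equation}\label{eq:tab}
\cT=\sum_{l=1}^r\omega_l\,g_l^{(1)}\circ g_l^{(2)}\circ g_l^{(3)}+\sigma\cW,\qquad \omega_l=\lambda_l/\lambda\in[1,2].
\end{equation}
All entries of the factors and of $\cW$ are independent $N(0,1)$ variables, with $g_l^{(1)}=\sqrt p\,a_l$ and $g_l^{(2)}=\sqrt p\,b_l$.

\begin{algorithm}[h]
\caption{Whitening the Functional Mode}\label{alg:white}
\begin{algorithmic}
\REQUIRE Data $\Y$, grid $\{s_k\}$, cutoff $d$ with $w_d>0$
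\STATE Form $\Phi=(\phi_j(s_k))\in\R^{n\times d}$ and $\Gamma=(\mathbb G(s_k,s_{k'}))\in\R^{n\times n}$.
\STATE If $\Phi^\top\Phi\succeq nI/2$ fails, stop and report arbitrary estimates.
\STATE Set $\Sigma=\Phi^+\Gamma(\Phi^+)^\top$, $Q=(p/\lambda)\Sigma^{-1/2}\Phi^+$ and $\sigma^2=2p/(Sw_d)$.
\STATE For each $(i,j)$, set $\cT_{ij\cdot}=Q\Y_{ij\cdot}$ plus an independent $N(0,\sigma^2I-\tau^2QQ^\top)$ vector.
\RETURN $\cT\in\R^{p\times p\times d}$
\end{algorithmic}
\end{algorithm}

\noindent{\bf Posterior sampling and spectral contraction.} Algorithm \ref{alg:post} estimates all components by one draw from the posterior in \eqref{eq:tab}. We make no claim about its running time. Algorithm \ref{alg:spec} estimates the leading component in polynomial time.

\begin{algorithm}[h]
\caption{Posterior Sampling}\label{alg:post}
\begin{algorithmic}
\STATE Obtain $\cT$ and $\Sigma$ from Algorithm \ref{alg:white}.
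\STATE Draw $\{\hat g_l^{(j)}\}$ from the conditional law of $\{g_l^{(j)}\}$ given $\cT$ in \eqref{eq:tab}.
\RETURN $\hat a_l=\hat g_l^{(1)}$, $\hat b_l=\hat g_l^{(2)}$ and $\hat\xi_l=\sum_{k\le d}(\Sigma^{1/2}\hat g_l^{(3)})_k\,\phi_k$ for $l\in[r]$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Spectral Contraction}\label{alg:spec}
\begin{algorithmic}
\STATE Obtain $\cT$ from Algorithm \ref{alg:white} and put $T_k=\cT_{\cdot\cdot k}$.
\STATE Let $P$ be the projection of $\R^p\otimes\R^p$ that sets the coordinates $(i,i)$ to zero.
\STATE Compute the leading left and right singular vectors of $M=(p^2d)^{-1}\sum_{k=1}^dP(T_k\otimes T_k)P$.
\STATE Reshape these two vectors into $p\times p$ matrices.
\RETURN The leading left singular vectors $\hat a_1$ and $\hat b_1$ of the two matrices
\end{algorithmic}
\end{algorithm}

\section{Statistical Theory}\label{sec:theory}

All proofs are in the supplement.

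\subsection{Assumptions}

The general lower bound needs only the setting of Section \ref{sec:setting}. The other results use one or both of the following assumptions.

\begin{Assumption}[Gaussian singular functions]\label{as:gp}
We have $\xi_l=\sum_{k\ge1}\sqrt{w_k}\,z_{lk}\phi_k$ with independent $z_{lk}\sim N(0,1)$. The $\phi_k$ are continuous and orthonormal with $\sup_{k,s}|\phi_k(s)|\le C_\phi$, and $w_1\ge w_2\ge\dots\ge0$ sum to one. We write $t_d=\sum_{k>d}w_k$.
\end{Assumption}

With $w_k\propto\mu_k^2$, this is the sampling model in Proposition 2 of \citet{hsz}, except that we normalize the paths in mean square. We say that the process has \emph{smoothness $\alpha$} if $w_k\asymp k^{-2\alpha-1}$. Then $t_d\asymp d^{-2\alpha}$, which is the approximation rate \eqref{eq:width} of a Sobolev ball of order $\alpha$.

\begin{Assumption}[Leading component]\label{as:lead}
$\lambda_1=2\lambda$ and $\lambda_2=\dots=\lambda_r=\lambda$.
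\end{Assumption}

This assumption singles out $a_1$, so that a failure to estimate it cannot be blamed on the symmetry between labels.

\subsection{Optimal Estimation Error}

\begin{Theorem}[Lower bound for all singular functions]\label{thm:lower}
Let $m=\lfloor r/(2p)\rfloor$, let $P_V$ be the projection on any fixed subspace of $\cL^2([0,1])$ of dimension at most $m$, and put $t=r^{-1}\sum_l\E\|\xi_l-P_V\xi_l\|^2$. Then
\begin{equation}\label{eq:lower}
\Risk\ge\frac1{32(1+8St)},
\end{equation}
even if all $b_l$ and $\xi_l$ are revealed. One may replace $t$ by $C_\xi^2\mu_{m+1}$ if all $\xi_l\in\mathcal F$, and by $0$ if $n\le m$. If the $\xi_l$ are i.i.d.\ and Assumption \ref{as:lead} holds, then $\E\dist^2(\hat a_1,a_1)$ is at least a quarter of the right side of \eqref{eq:lower} for every estimator $\hat a_1$.
\end{Theorem}

The bound persists if an independent remainder term is added to the model, since that term can be revealed too. The next theorem is the converse.

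\begin{Theorem}[Upper bound]\label{thm:upper}
Suppose Assumption \ref{as:gp} holds. There are constants $c,C$, depending only on $C_\phi$, such that if
\[
C(r/p+\log p)\le d\le cp,\qquad n\ge Cd\log p,\qquad w_d>0,
\]
then the output of Algorithm \ref{alg:post} satisfies
\begin{gather}
\E\min_\pi L_\pi\le\frac{C}{S\,d\,w_d}+p^{-10},\label{eq:upper}\\
\E\min_\pi\Big\{L_\pi+\frac1r\sum_{l=1}^r\min(1,\|\xi_l\|^2)\dist^2(\hat\xi_{\pi(l)},\xi_l)\Big\}\le\frac{C}{S\,d\,w_d}+Ct_d+p^{-10}.\label{eq:upperxi}
\end{gather}
\end{Theorem}

\begin{Corollary}[Sharp rate]\label{cor:rate}
Suppose $p\log p\le r\le cp^2$, $n\ge C(r/p)\log p$ and $S\le p^{10}$.
\begin{enumerate}[(a)]
\item Let $\cH$ have $\mu_k\asymp k^{-2\alpha}$ and uniformly bounded continuous eigenfunctions, and fix $C_\xi^2\ge2+1/\mu_1$. Then
\[
\inf_{\xi_1,\dots,\xi_r\in\mathcal F}\Risk\ \asymp\ \min\left\{1,\frac{(r/p)^{2\alpha}}S\right\}.
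\]
\item Under Assumption \ref{as:gp} with smoothness $\alpha>0$, the risk $\Risk$ is of the same order.
\end{enumerate}
The constants depend only on $(\cH,C_\xi)$ in (a) and on the process in (b).
\end{Corollary}

\begin{Remark}[Interpretation of the Rate]
Part (a) takes an infimum over the functions, so it describes the most favorable case. Part (b) says that typical Gaussian paths are as favorable as the best functions with the same approximation rate. In Corollary 2 of \citet{hsz} the error improves as $\alpha$ grows, whereas here it deteriorates. The effect is strongest for very smooth kernels. If $\mu_k\le e^{-ck}$, Theorem \ref{thm:lower} shows that consistent estimation requires $r\lesssim p\log S$.
\end{Remark}

\subsection{Computational Limits}

Define the number of usable frequencies by
\[
d_*=\min\Big\{n,\ \inf_{d\ge1}\Big(d+C_\phi^2\,\frac{rS}p\,t_d\Big)\Big\},
\]
where $d$ ranges over the integers.

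\begin{Theorem}[Low-degree lower bound]\label{thm:lowdeg}
Suppose Assumptions \ref{as:gp} and \ref{as:lead} hold, and condition on the grid. Let $D\ge1$ satisfy
$r-1\ge10D^5p\sqrt{d_*}$.
If the entries of $\widehat A\in\R^{p\times p}$ are polynomials of degree at most $D$ in $\Y$, with coefficients that may depend on the grid, then
\[
\E\|\widehat A-a_1a_1^\top\|_\tF^2\ge1-2/p .
\]
\end{Theorem}

For comparison, the estimator $\widehat A=0$ has risk $1+2/p$.

\begin{Theorem}[Spectral upper bound]\label{thm:spectral}
Suppose Assumptions \ref{as:gp} and \ref{as:lead} hold. Let $p\to\infty$ with $C_\phi$ fixed, $p\log p\le r=o(p^2)$, $n/(d\log d)\to\infty$, and
\begin{equation}\label{eq:speccond}
\sqrt{\frac{\log p}d}\left(\frac rp+\frac1{Sw_d}\right)\to0 .
\end{equation}
Then the output of Algorithm \ref{alg:spec} satisfies $\dist(\hat a_1,a_1)+\dist(\hat b_1,b_1)\to0$ in probability.
\end{Theorem}

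\begin{Corollary}[Phase transitions]\label{cor:phase}
Suppose Assumption \ref{as:gp} holds with smoothness $\alpha>0$ and Assumption \ref{as:lead} holds. Let $p\to\infty$ with $r\asymp p^{1+\gamma}$, $S\asymp p^\beta$ and $n\asymp p^\nu$, where $0<\gamma<1$ and $\beta,\nu>0$.
\begin{enumerate}[(a)]
\item If $\beta<2\alpha\gamma$ or $\nu<\gamma$, then $\Risk$ and $\inf_{\hat a_1}\E\dist^2(\hat a_1,a_1)$ stay bounded away from zero.
\item If $\beta>2\alpha\gamma$ and $\nu>\gamma$, then for a suitable $d$ the risk \eqref{eq:upperxi} of Algorithm \ref{alg:post} tends to zero, and its estimates $\hat a_1,\hat b_1$ are consistent in $\dist$.
\item If $\beta<(4\alpha+1)\gamma$ or $\nu<2\gamma$, then for some $\delta>0$ and all large $p$, every polynomial estimator of $a_1a_1^\top$ of degree at most $p^\delta$ has risk at least $1-2/p$.
\item If $\beta>(4\alpha+1)\gamma$ and $\nu>2\gamma$, then Algorithm \ref{alg:spec} is consistent for a suitable $d$.
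\end{enumerate}
\end{Corollary}

\begin{Remark}[Number of Recoverable Components]
Solve these conditions for $r$. Between $p$ and $p^2$, and up to factors $p^{o(1)}$, the two critical ranks are
\[
r_{\rm stat}=p\min\{S^{1/(2\alpha)},\,n\},\qquad r_{\rm comp}=p\min\{S^{1/(4\alpha+1)},\,\sqrt n\}.
\]
For $\alpha=2$ and a dense grid they equal $pS^{1/4}$ and $pS^{1/9}$. Part (c) is an unconditional statement about polynomials. As a statement about all efficient algorithms it is only evidence; see \citet{cv} for a discussion of this heuristic and its known exceptions.
\end{Remark}

\section{Discussion}

Smoothness helps FTSVD to estimate a few curves, but it hinders the separation of many components. For Gaussian singular vectors, Theorem \ref{thm:lower} limits every extension of the existing theory to $r\gg p$, and Corollary \ref{cor:rate} shows that this limit is exact in its range.

Several questions remain open. Our upper bounds assume equal tabular dimensions, no remainder term, and known weights, noise level and covariance $\mathbb G$. The bound \eqref{eq:upperxi} gives consistency of the singular functions on average, but we do not claim that its rate is optimal. Algorithm \ref{alg:spec} finds only a leading component, and we have not shown that all components of equal weight can be extracted efficiently at the same threshold. Finally, the computational bound is proved for Gaussian singular functions. Unlike Theorem \ref{thm:lower}, it is not asserted for every collection in $\mathcal F$.

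\appendix
\newpage
\begin{center}
{\bf\Large Supplement to ``The Price of Smoothness in Overcomplete Functional Tensor Singular Value Decomposition''}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

Reveal the grid and all $b_l,\xi_l$. Let $K\in\R^{pn\times r}$ have columns $k_l=\lambda_l\,b_l\otimes(\xi_l)_n/(\tau\sqrt p)$. The vectorized slices $\Y_{i\cdot\cdot}/\tau$ are independent, and the $i$th equals $Kx_i$ plus standard Gaussian noise, where $x_i=(\sqrt p\,(a_l)_i)_{l\le r}\sim N(0,I_r)$. Hence the posterior law of $a_l$ is Gaussian with covariance $v_lI_p/p$, where $v_l=[(I+K^\top K)^{-1}]_{ll}$.

Under the posterior, the squared distance from $a_l$ to any given line is stochastically at least $v_l\chi^2_{p-1}/p$. So, with probability at least $1-re^{-cp}$, it is at least $v_l/4$ for all $r$ estimated lines. Given the revealed variables, we also have $\|a_l\|^2\le2$ with probability at least $1-e^{-cp}$. Both events hold with conditional probability at least $1/2$, and \eqref{eq:sine} gives
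\begin{equation}\label{eq:list}
\E\min_{l'}\dist^2(\hat a_{l'},a_l)\ge\E v_l/16 .
\end{equation}

Define $K_0$ like $K$, with $P_V\xi_l$ in place of $\xi_l$. Its rank is at most $pm\le r/2$, and $\Delta:=\|K-K_0\|_\tF^2$ satisfies $\E\Delta\le4rSt$. Let $e_1,\dots,e_q$ be an orthonormal basis of $\ker K_0$, so that $q\ge r/2$ and $\sum_j\|Ke_j\|^2\le\Delta$. By Jensen's inequality, applied twice,
\[
\sum_lv_l\ge\sum_{j=1}^qe_j^\top(I+K^\top K)^{-1}e_j\ge\sum_{j=1}^q\frac1{1+\|Ke_j\|^2}\ge\frac q{1+\Delta/q}\ge\frac{r/2}{1+2\Delta/r}.
\]
The last expression is convex in $\Delta$, so $r^{-1}\sum_l\E v_l\ge1/(2+16St)$. Together with \eqref{eq:list}, this proves \eqref{eq:lower}. The statement for $\mathcal F$ follows from \eqref{eq:width}. If $n\le m$, then $K$ itself has rank at most $r/2$, and we take $K_0=K$.

For the last claim, the Schur complement formula gives $1/v_1=1+k_1^\top(I+\sum_{l\ge2}k_lk_l^\top)^{-1}k_1$. Thus $v_1$ is at least a quarter of its value in the model with $\lambda_1=\lambda$. In that model the $v_l$ are exchangeable, so $\E v_1\ge1/(2+16St)$. Now apply \eqref{eq:list}. \qed

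\subsection{Proof of Theorem \ref{thm:upper}}

We first justify the whitening step.

\begin{Lemma}\label{lm:reduce}
Under Assumption \ref{as:gp}, $\Phi^\top\Phi\succeq nI/2$ with probability at least $1-d\exp\{-n/(8C_\phi^2d)\}$. Given such a grid, Algorithm \ref{alg:white} is well defined and its output satisfies \eqref{eq:tab} with $g_l^{(3)}=\Sigma^{-1/2}h_l$, where $h_l=\Phi^+(\xi_l)_n$. Moreover,
\[
\tr\Sigma\le1+2C_\phi^2,\qquad \E\Big\|\xi_l-\sum_{k\le d}(h_l)_k\phi_k\Big\|^2\le(1+2C_\phi^2)t_d .
\]
\end{Lemma}

We next analyze \eqref{eq:tab}. Let $\eta>0$ be smaller than a suitable absolute constant, let $C_\eta$ be large in terms of $\eta$, and assume
\begin{equation}\label{eq:cond}
p\le r\le\eta^2pd,\qquad C_\eta\log p\le d\le\eta p,\qquad \epsilon:=\sigma/\sqrt{pd}\le\eta .
\end{equation}
These conditions force $p$ to be large in terms of $\eta$. In Lemmas \ref{lm:regular}--\ref{lm:cavity} and their proofs, $C$ is absolute and does not depend on $\eta$.

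The induction requires the model \eqref{eq:tab}, with the same $\omega_l$ and $\sigma$, in every shape $\bq=(q_1,q_2,q_3)$ with $q_1,q_2\in[p/2,p]$ and $q_3\in[d/2,d]$. We call these shapes \emph{admissible}. They satisfy $q_jq_{j'}\ge pd/4$ for $j\ne j'$. Write $\Theta=\{g_l^{(j)}\}$ and $u_l^{(j)}=g_l^{(j)}/\|g_l^{(j)}\|$, and let $G^{(j)}$ and $U^{(j)}$ be the matrices with these columns. Then
\[
\bar\cT:=\frac{\cT}{\sqrt{q_1q_2q_3}}=\sum_l\theta_l\,u_l^{(1)}\circ u_l^{(2)}\circ u_l^{(3)}+\cN,\qquad\theta_l=\omega_l\prod_{j=1}^3\frac{\|g_l^{(j)}\|}{\sqrt{q_j}},
\]
where $\cN$ is the residual. Let $\cl(x)=\max\{-\eta,\min(x,\eta)\}$. We call the pair $(\Theta,\cT)$ \emph{regular} if the following events hold.
\begin{enumerate}[label=$(A_{\arabic*})$]
\item For all $j$ and $l\ne m$,
\[
\big|\|g_l^{(j)}\|/\sqrt{q_j}-1\big|\le\eta,\qquad|\langle u_l^{(j)},u_m^{(j)}\rangle|\le\eta^3,\qquad\|U^{(j)}\|^2\le Cr/q_j .
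\]
In particular, $\theta_l\in[1/2,3]$.
\item For $j\ne j'$, the matrix with columns $u_l^{(j)}\otimes u_l^{(j')}$ has all $r$ singular values in $[1/2,2]$.
\item For $j\ne j'$, all $l$ and all $x$,
\[
\sum_{m\ne l}\langle u_m^{(j)},u_l^{(j)}\rangle^2\langle u_m^{(j')},x\rangle^2\le C\eta^2\|x\|^2 .
\]
\item For every unit vector $z$,
\[
\Big\|\sum_l\theta_l\cl(\langle z,u_l^{(3)}\rangle)\,u_l^{(1)}u_l^{(2)\top}\Big\|+\|\cN\times_3z\|\le C\eta .
\]
\end{enumerate}

\begin{Lemma}\label{lm:regular}
Under \eqref{eq:cond}, in every admissible shape, $(\Theta,\cT)$ is regular with probability at least $1-p^{-13}$.
\end{Lemma}

For matrices with $r$ columns, put $\md^2(U,U')=\min_\pi r^{-1}\sum_l\dist^2(u_l,u'_{\pi(l)})$. The function $\md$ obeys the triangle inequality.

\begin{Lemma}\label{lm:coarse}
If $(\Theta,\cT)$ and $(\Theta',\cT)$ are both regular, there is a permutation $\pi$ such that
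\[
|\theta'_{\pi(l)}-\theta_l|\le C\eta,\qquad\dist^2(u'^{(j)}_{\pi(l)},u_l^{(j)})\le C\eta\qquad\text{for all }l,j .
\]
This permutation attains $\md(U^{(j)},U'^{(j)})$ in each of the three modes.
\end{Lemma}

From now on $\Theta'$ is a posterior draw given $\cT$, so $(\Theta',\cT)$ has the same law as $(\Theta,\cT)$. Define
\[
\rho(\bq)=\sum_{j=1}^3\E\,\md^2(U^{(j)},U'^{(j)})\le3,
\]
and let $\bq^{-j}$ be the shape obtained by lowering $q_j$ by one.

\begin{Lemma}\label{lm:cavity}
Under \eqref{eq:cond}, if $\bq$ and the three shapes $\bq^{-j}$ are admissible, then
\[
\rho(\bq)\le C\eta\max_j\rho(\bq^{-j})+C\epsilon^2+Cp^{-12}.
\]
\end{Lemma}

The four lemmas are proved in Section \ref{sec:lemmas}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\eta$ so that the factor $C\eta$ in Lemma \ref{lm:cavity} is at most $1/2$. By Lemma \ref{lm:reduce}, we may condition on a good grid at the cost of probability $p^{-12}$. We have $\epsilon^2=2/(Sdw_d)$. If $\epsilon>\eta$, both claims are trivial because the losses are at most $3$. Otherwise \eqref{eq:cond} holds. Starting from $(p,p,d)$, we can apply Lemma \ref{lm:cavity} $\lfloor d/2\rfloor$ times without leaving the admissible shapes. This gives
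\[
\rho:=\rho(p,p,d)\le3\cdot2^{-\lfloor d/2\rfloor}+C\epsilon^2+Cp^{-12}\le C\epsilon^2+p^{-11}.
\]
Let $E$ be the event that the truth and the draw are both regular, so $\Pb(E^c)\le2p^{-13}$. On $E$, one permutation $\pi$ is optimal in all modes by Lemma \ref{lm:coarse}. This proves \eqref{eq:upper}.

On $E$, put $\delta_l=\pm u'^{(3)}_{\pi(l)}-u_l^{(3)}$, with the sign that minimizes the norm. Applying one orthogonal map to the third mode of $\Theta$, $\Theta'$ and $\cT$ preserves their joint law, the event $E$, the permutation and the signs. Hence $\E[1_E\,r^{-1}\sum_l\delta_l\delta_l^\top]$ is a multiple of $I_d$, and its trace is at most $2\rho$. Since $\|g_l^{(3)}\|^2\le2d$ on $E$,
\[
\E\Big[1_E\frac1r\sum_l\|g_l^{(3)}\|^2\|\Sigma^{1/2}\delta_l\|^2\Big]\le4\rho\tr\Sigma .
\]
The vector $h_l+\|g_l^{(3)}\|\Sigma^{1/2}\delta_l$ is the coefficient vector of a multiple of $\hat\xi_{\pi(l)}$. By \eqref{eq:sine} and Lemma \ref{lm:reduce},
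\[
\E\Big[1_E\frac1r\sum_l\|\xi_l\|^2\dist^2(\hat\xi_{\pi(l)},\xi_l)\Big]\le C(\rho+t_d),
\]
and \eqref{eq:upperxi} follows.
\end{proof}

\subsection{Proofs of Lemmas in Theorem \ref{thm:upper}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lm:reduce}]
The rows of $\Phi$ are independent, with second moment matrix $I_d$ and squared norm at most $C_\phi^2d$. The first claim is therefore the matrix Chernoff bound \citep{tropp}. On that event $\|\Phi^+\|^2\le2/n$, and
\[
h_l=(\sqrt{w_k}\,z_{lk})_{k\le d}+\Phi^+(\xi_l-P_d\xi_l)_n .
\]
The two terms are independent centered Gaussian vectors, and the second has mean squared norm at most $2C_\phi^2t_d$. This gives the two displayed bounds, and also $\Sigma={\rm Cov}(h_l)\succeq w_dI$. Consequently $\tau^2\|Q\|^2\le2\tau^2p^2/(n\lambda^2w_d)=\sigma^2$, so the added noise has a valid covariance. Substituting \eqref{eq:model} into $Q\Y_{ij\cdot}$ gives \eqref{eq:tab}.
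\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:regular}]
Concentration of Gaussian norms, concentration on the sphere and Lemma \ref{lm:gauss}(a) show that $(A_1)$ fails with probability at most $Cr^2e^{-c\eta^6d}$. For $(A_2)$, apply Lemma \ref{lm:alpt} to the vectors $g_l^{(j)}\otimes g_l^{(j')}$ with $\theta=5\eta$. Since $r/(q_jq_{j'})\le4\eta^2$, their normalized Gram matrix is within $C\eta\log(1/\eta)$ of $I$. By $(A_1)$, scaling the columns to unit length changes the singular values by a factor $1+O(\eta)$.

For $(A_3)$, condition on a matrix $G^{(j)}$ that satisfies $(A_1)$. Let $D$ be diagonal with entries $\langle u_m^{(j)},u_l^{(j)}\rangle1_{\{m\ne l\}}$. Then $\|D\|\le\eta^3$ and $\|D\|_\tF^2\le Cr/q_j$. By Lemma \ref{lm:gauss}(a), $\|G^{(j')}D\|^2/q_{j'}\le C\eta^2$ except with probability $e^{-d/2}$. A union bound and $(A_1)$ give $(A_3)$.

For $(A_4)$, the noise term is at most $C\epsilon$ by Lemma \ref{lm:gauss}(c). Condition on a matrix $G^{(3)}$ that satisfies $(A_1)$. The clipped sum equals $G^{(1)}D_zG^{(2)\top}/\sqrt{q_1q_2}$, where $D_z$ is diagonal with entries $\omega_l\|g_l^{(3)}\|q_3^{-1/2}\cl(\langle z,u_l^{(3)}\rangle)$. Clipping is $1$-Lipschitz and $\|U^{(3)}\|\le C\eta\sqrt p$, so
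\begin{gather*}
\|D_z\|\le3\eta,\qquad\|D_z\|_\tF\le C\eta\sqrt p,\\
\|D_z-D_{z'}\|\le3\|z-z'\|,\qquad\|D_z-D_{z'}\|_\tF\le C\sqrt p\,\|z-z'\| .
\end{gather*}
For $k\ge0$, take a net of the sphere with mesh $\eta2^{-k}$. Because $d\le\eta p$, it can have at most $(3\cdot2^k/\eta)^d\le e^{C(k+1)p}$ points. Let $z_k$ be a net point nearest to $z$, and write
\[
D_z=D_{z_0}+\sum_{k\ge1}(D_{z_k}-D_{z_{k-1}}).
\]
The $k$th term $D$ takes at most $e^{C(k+1)p}$ values, each with $\|D\|\le C\eta2^{-k}$ and $\|D\|_\tF\le C\eta2^{-k}\sqrt p$. Apply Lemma \ref{lm:gauss}(b) with $x$ a large multiple of $(k+1)p$. Except with probability $e^{-(k+1)p}$, all these values satisfy $\|G^{(1)}DG^{(2)\top}\|\le C(k+1)2^{-k}\eta p$. Summing over $k$ gives $(A_4)$.

The total failure probability is at most $Cr^2e^{-c\eta^6d}+Ce^{-c\sqrt p}\le p^{-13}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:coarse}]
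For a unit vector $z$, let $J=\{l:|\langle z,u_l^{(3)}\rangle|>\eta\}$. Then $|J|\le2/\eta^2$. Indeed, a subset $J_0\subset J$ of size $\lceil2/\eta^2\rceil$ would satisfy
\[
2<\sum_{l\in J_0}\langle z,u_l^{(3)}\rangle^2\le1+|J_0|\eta^3<2
\]
by $(A_1)$ and Gershgorin's theorem. It follows that the Gram matrices of the column submatrices $U_J^{(1)}$ and $U_J^{(2)}$ are within $2\eta$ of $I$. By $(A_4)$,
\[
\|\bar\cT\times_3z-U_J^{(1)}DU_J^{(2)\top}\|\le C\eta,\qquad D=\diag\big(\theta_l\{\langle z,u_l^{(3)}\rangle-\cl(\langle z,u_l^{(3)}\rangle)\}\big)_{l\in J}.
\]

Take $z=u'^{(3)}_m$. In the same expansion for $\Theta'$, only the index $m$ survives, with coefficient $(1-\eta)\theta'_m$. Therefore
\[
\|\theta'_m\,u'^{(1)}_mu'^{(2)\top}_m-U_J^{(1)}DU_J^{(2)\top}\|\le C\eta .
\]
So $J$ is nonempty, and the second singular value of $U_J^{(1)}DU_J^{(2)\top}$ is at most $C\eta$. Since the outer factors are nearly orthonormal, all entries of $D$ except the largest in absolute value, say $D_{ll}$, are $O(\eta)$. Removing them gives
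\[
\|\theta'_m\,u'^{(1)}_mu'^{(2)\top}_m-D_{ll}\,u_l^{(1)}u_l^{(2)\top}\|\le C\eta .
\]
Hence $\dist(u'^{(j)}_m,u_l^{(j)})\le C\eta$ for $j=1,2$, and
\begin{equation}\label{eq:theta}
\theta'_m\le|D_{ll}|+C\eta\le\theta_l\,|\langle u'^{(3)}_m,u_l^{(3)}\rangle|+C\eta .
\end{equation}

The map $m\mapsto l$ is injective, because the vectors $u'^{(1)}_m$ are nearly orthogonal. Let $\pi$ be its inverse. Exchanging the roles of $\Theta$ and $\Theta'$ gives the same matching, since closeness in the first mode determines it. Thus $\theta_l\le\theta'_m+C\eta$ as well. With \eqref{eq:theta}, we get $|\theta_l-\theta'_m|\le C\eta$ and $|\langle u'^{(3)}_m,u_l^{(3)}\rangle|\ge1-C\eta$. Finally, in each mode, every unmatched pair has distance at least $1/2$ by $(A_1)$ and the triangle inequality. So $\pi$ is optimal term by term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cavity}]
We bound the first of the three terms of $\rho(\bq)$. The argument uses only $(A_1)$--$(A_3)$, Lemmas \ref{lm:regular} and \ref{lm:coarse}, and $q_2q_3\ge pd/4$, so it applies to the other two modes as well. For any randomized estimator $\widehat U$ based on $\cT$, the pairs $(\widehat U,U^{(1)})$ and $(\widehat U,U'^{(1)})$ have the same law. Therefore
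\begin{equation}\label{eq:nishimori}
\E\,\md^2(U^{(1)},U'^{(1)})\le4\,\E\,\md^2(\widehat U,U^{(1)}),
\end{equation}
and it suffices to construct one good estimator.

\emph{Step 1: delete a slice.} For $i\le q_1$, remove the $i$th mode-1 slice of $\cT$. What remains follows \eqref{eq:tab} in shape $\bq^{-1}$, with unchanged factors in modes 2 and 3. Draw from its posterior, and let $E_i$ be the event that the truth and the draw in this smaller model are both regular.

Write $v_l=u_l^{(2)}$ and $z_l=u_l^{(3)}$. Let $K$ have columns $v_l\otimes z_l$, and let $K_i$ be the corresponding matrix of the draw. On $E_i$, Lemma \ref{lm:coarse} supplies a signed permutation matrix $\Pi_i$ such that $\widetilde K_i=K_i\Pi_i$ has columns $\tilde v_l\otimes\tilde z_l$ with
\begin{equation}\label{eq:el}
e_l^2:=\|v_l-\tilde v_l\|^2+\|z_l-\tilde z_l\|^2\le C\eta,\qquad\E\Big[1_{E_i}\frac1r\sum_le_l^2\Big]\le2\rho(\bq^{-1}).
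\end{equation}

\emph{Step 2: a contraction.} Fix $l$, and put $\delta_v=v_l-\tilde v_l$ and $\delta_z=z_l-\tilde z_l$. The $l$th column of $K-\widetilde K_i$ is
\[
\delta_v\otimes\tilde z_l+\tilde v_l\otimes\delta_z+\delta_v\otimes\delta_z .
\]
Since $v_l$ and $\tilde v_l$ are unit vectors, $\langle\tilde v_l,\delta_v\rangle=-\|\delta_v\|^2/2$. Thus $(A_3)$ for the draw gives
\[
\|\widetilde K_i^\top(\delta_v\otimes\tilde z_l)\|^2=\frac{\|\delta_v\|^4}4+\sum_{m\ne l}\langle\tilde v_m,\delta_v\rangle^2\langle\tilde z_m,\tilde z_l\rangle^2\le C\eta\,e_l^2 .
\]
The second summand is handled in the same way. For the third, $(A_2)$ gives $\|\widetilde K_i^\top(\delta_v\otimes\delta_z)\|^2\le4e_l^4\le C\eta\,e_l^2$. As $\|(\widetilde K_i^\top\widetilde K_i)^{-1}\|\le4$, we conclude that on $E_i$,
\begin{equation}\label{eq:contract}
\|\widetilde K_i^+(K-\widetilde K_i)\|_\tF^2\le C\eta\sum_le_l^2 .
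\end{equation}

\emph{Step 3: regress the deleted slice.} The vectorized $i$th slice of $\bar\cT$ is $y_i=Kx_i+N_i$, where
\[
(x_i)_l=\theta_l(u_l^{(1)})_i=\omega_l\frac{\|g_l^{(2)}\|\,\|g_l^{(3)}\|}{\sqrt{q_1q_2q_3}}\,(g_l^{(1)})_i .
\]
The variables $(g_l^{(1)})_i$ and $N_i$ are independent of everything in Step 1. Condition on the variables of Step 1. On $E_i$, the vectors $x_i$ and $N_i$ are then independent and centered, with covariances at most $9I/q_1$ and $\sigma^2I/(q_1q_2q_3)$. For $\tilde x_i=\widetilde K_i^+y_i$ we have
\[
\tilde x_i-x_i=\widetilde K_i^+(K-\widetilde K_i)x_i+\widetilde K_i^+N_i,\qquad\|\widetilde K_i^+\|_\tF^2\le4r .
\]
Using \eqref{eq:el} and \eqref{eq:contract} and summing over $i$, we obtain
\begin{equation}\label{eq:rows}
\frac1r\sum_{i=1}^{q_1}\E\big[1_{E_i}\|\tilde x_i-x_i\|^2\big]\le C\eta\,\rho(\bq^{-1})+\frac{4\sigma^2}{q_2q_3}\le C\eta\,\rho(\bq^{-1})+16\epsilon^2 .
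\end{equation}

\emph{Step 4: align the labels.} The matrices $\Pi_i$ depend on the truth, but the estimator does not need them. For each $i$, apply to the columns of $K_i$ the signed permutation that brings it closest to $K_1$ in Frobenius norm, and regress $y_i$ on the result. Let $\widehat U$ have these coefficient vectors as its rows.

On $\bigcap_iE_i$, the columns of $K$ are nearly orthogonal and each column of $\widetilde K_i$ is within $C\sqrt\eta$ of the corresponding column of $K$. The closest signed permutation is therefore $\Pi_i\Pi_1^{-1}$. So, up to the order and signs of its columns, $\widehat U$ is the matrix with rows $\tilde x_i$. The matrix with rows $x_i$ has columns $\theta_lu_l^{(1)}$, and $\theta_l\ge1/2$ if $(\Theta,\cT)$ is regular. By \eqref{eq:sine}, \eqref{eq:rows} and Lemma \ref{lm:regular},
\[
\E\,\md^2(\widehat U,U^{(1)})\le C\eta\,\rho(\bq^{-1})+C\epsilon^2+(2p+1)p^{-13}.
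\]
Now apply \eqref{eq:nishimori} and sum over the three modes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowdeg}}

\emph{Step 1: normalization.} In this proof $m=r-1$. Let $\hat w_1\ge\dots\ge\hat w_n$ be the eigenvalues of $\Gamma/n$, and let $R$ be diagonal with
\[
R_{kk}=\frac{mS\hat w_k/p}{1+mS\hat w_k/p}.
\]
Rotate the time mode to the eigenbasis of $\Gamma$, and divide slice $k$ by $\tau(1+mS\hat w_k/p)^{1/2}$. This invertible linear map preserves degrees. Jointly with $a_1$, the transformed data have the law of
\[
Y=X+\frac1{\sqrt m}\sum_{l=2}^rV_l,\qquad X=\frac2{\sqrt m}\,g_1\circ g_1'\circ c_1,\qquad V_l=g_l\circ g_l'\circ c_l+W_l .
\]
Here $g_l=\sqrt p\,a_l$, $g_l'=\sqrt p\,b_l$ and $c_l\sim N(0,R)$, and $W_l$ has independent $N(0,1-R_{kk})$ entries in slice $k$. All these variables are independent. Viewed as vectors, the $V_l$ are i.i.d.\ with mean zero and identity covariance.

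For any $d$, the matrix $\Gamma/n$ is a matrix of rank at most $d$ plus a positive semidefinite matrix of trace at most $C_\phi^2t_d$. Hence $\sum_{k>d}\hat w_k\le C_\phi^2t_d$. Since $R_{kk}^2\le\min(1,rS\hat w_k/p)$, we get $\|R\|_\tF^2\le d_*$. The hypothesis of the theorem therefore gives
\begin{equation}\label{eq:Lambda}
\Lambda:=p\|R\|_\tF/m\le1/(10D^5),\qquad m\ge D^2 .
\end{equation}

Let $f$ be a polynomial of degree at most $D$. Put $F_h=\E\nabla^hf(Y)$, which vanishes for $h>D$, and define
\[
\|F\|_*^2=\sum_{h=1}^D\|F_h\|_\tF^2/h! .
\]
We bound $\E f^2$ from below, and the correlation of $f$ with the target from above, in terms of this norm.

\emph{Step 2: cumulants of one component.} Let $\kappa_{k+1}$ be the cumulant tensor of order $k+1$ of $V_l$. View it as a linear map from tensors of order $k$ to vectors, and put $M_k=m^{(1-k)/2}\kappa_{k+1}/k!$. Then $M_1=I$, and $M_k=0$ for even $k$ by symmetry.

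Let $k=2j+1\ge3$. The Gaussian part $W_l$ does not contribute. By Lemma \ref{lm:cum}(b), $\kappa_{k+1}$ is a sum over triples of perfect matchings of its $k+1$ arguments, one matching for each mode. For $k\le D$ there are at most $(k!!)^3\le D^{3j}$ triples. In each matching one pair contains the output argument, and these three pairs contribute the operator $I_p\otimes I_p\otimes R$, of norm at most one. The other $j$ pairs in each mode contract input indices against $I_p$, $I_p$ or $R$. Together they form a linear functional of norm $(p\|R\|_\tF)^j$. Thus
\begin{equation}\label{eq:Mk}
\|M_{2j+1}\|\le(D^3\Lambda)^j\qquad\text{for }1\le2j+1\le D .
\end{equation}

\emph{Step 3: a lower bound on $\E f^2$.} For distinct $l_1,\dots,l_h\ge2$, apply Lemma \ref{lm:cum}(a) to $V_{l_1},\dots,V_{l_h}$ in turn, each time conditioning on the other summands of $Y$. This gives
\[
H_h:=m^{h/2}\,\E[f(Y)\,V_{l_1}\otimes\dots\otimes V_{l_h}]=\sum_{k_1,\dots,k_h\ {\rm odd}}(M_{k_1}\otimes\dots\otimes M_{k_h})F_{k_1+\dots+k_h}.
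\]
The term with all $k_i=1$ is $F_h$. There are at most $h^j\le D^j$ terms with $\sum_ik_i=h+2j$, and $(h+2j)!/h!\le D^{2j}$ whenever $h+2j\le D$. By \eqref{eq:Mk},
\[
\frac{\|H_h-F_h\|_\tF}{\sqrt{h!}}\le\sum_{j\ge1}(D^5\Lambda)^j\frac{\|F_{h+2j}\|_\tF}{\sqrt{(h+2j)!}} .
\]
The triangle inequality and \eqref{eq:Lambda} now give $\|H-F\|_*\le\|F\|_*/9$.

The entries of the tensors $V_{l_1}\otimes\dots\otimes V_{l_h}$, over all $h\geq1$ and all $l_1<\dots<l_h$, are orthonormal random variables. Since $m\ge D^2$, we have $\binom mhm^{-h}\ge1/(2\,h!)$ for $h\le D$. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\E f(Y)^2\ge\sum_{h=1}^D\binom mhm^{-h}\|H_h\|_\tF^2\ge\frac12\|H\|_*^2\ge\frac13\|F\|_*^2 .
\end{equation}

\emph{Step 4: the correlation.} Let $x=(g_1)_i(g_1)_{i'}$ with $i\ne i'$, so that $\E x=0$ and $\E x^2=1$. Let $B_k$ be the joint cumulant tensor of $x$ and $k$ copies of $Y$. By independence, $Y$ may be replaced by $X$ in $B_k$. By symmetry, $B_k=0$ for odd $k$.

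For $k=2j\le D$, Lemma \ref{lm:cum}(b) writes $B_k$ as a sum of at most $2j\{(2j-1)!!\}^3\le D^{3j}$ tensors. In each of them, two mode-1 indices are fixed at $i$ and $i'$, and all other indices are paired. Each therefore has Frobenius norm
\[
(4/m)^j\,p^{(j-1)/2}\,p^{j/2}\,\|R\|_\tF^j=(4\Lambda)^j/\sqrt p .
\]
By Lemma \ref{lm:cum}(a), the Cauchy--Schwarz inequality, \eqref{eq:Lambda} and \eqref{eq:bessel},
\[
(\E[xf(Y)])^2=\Big(\sum_{k=1}^D\frac{\langle B_k,F_k\rangle}{k!}\Big)^2\le\frac{\|F\|_*^2}p\sum_{j\ge1}(4D^3\Lambda)^{2j}\le\frac{\|F\|_*^2}{3p}\le\frac{\E f(Y)^2}p .
\]
It follows that $\E(f(Y)-x)^2\ge1-1/p$. The $(i,i')$ entry of $a_1a_1^\top$ is $x/p$. Summing over the $p(p-1)$ off-diagonal entries gives a risk of at least $(1-1/p)^2\ge1-2/p$. \qed

\subsection{Additional Proofs}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
By Lemma \ref{lm:reduce} we may assume \eqref{eq:tab}. Write $\cT=\sum_{l=0}^rZ_l$, where $Z_0=\sigma\cW$ and $Z_l$ is the $l$th component. These summands are independent and centered. With the bilinear map $B(Z,Z')=\sum_kZ_{\cdot\cdot k}\otimes Z'_{\cdot\cdot k}$,
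\[
M=\sum_{l=1}^r\omega_l^2\frac{\|g_l^{(3)}\|^2}d\,x_ly_l^\top+\frac1{p^2d}P\Big\{B(Z_0,Z_0)+\sum_{l\ne l'}B(Z_l,Z_{l'})\Big\}P,
\]
where $x_l=P(a_l\otimes a_l)$ and $y_l=P(b_l\otimes b_l)$.

We first bound the second term. The sum over $l\ne l'$ is four times the average of $B(\sum_{l\in I}Z_l,\sum_{l\notin I}Z_l)$ over all subsets $I$. Replace the second argument by an independent copy, and restore the missing summands by Jensen's inequality. This gives
\[
\E\Big\|\sum_{l\ne l'}B(Z_l,Z_{l'})\Big\|\le4\,\E\Big\|\sum_kT_k\otimes T_k'\Big\|,
\]
where $\cT'$ is an independent copy of $\cT$. The law of $\cT'$ is unchanged when its slices are multiplied by independent random signs $\varsigma_k$. The matrix Khintchine inequality \citep{tropp} gives $\E\|\sum_k\varsigma_kA_k\|\le C(\log p\sum_k\|A_k\|^2)^{1/2}$ for fixed $p^2\times p^2$ matrices $A_k$. So the right side is at most $C\sqrt{d\log p}\ \E\|T_1\|^2$. Conditioning on the third factors and integrating Lemma \ref{lm:gauss}(b),
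\[
\E\|T_1\|^2\le C(pr+p^2\log r+\sigma^2p)\le Cp(r+\sigma^2).
\]
The matrices $P(\cW_{\cdot\cdot k}\otimes\cW_{\cdot\cdot k})P$ are independent and centered. Symmetrization and the same inequality give $\E\|PB(Z_0,Z_0)P\|\le C\sigma^2p\sqrt{d\log p}$. The second term of $M$ thus has expected norm at most $C\sqrt{(\log p)/d}\,(r+\sigma^2)/p$, which tends to zero by \eqref{eq:speccond}.

Next apply Lemma \ref{lm:alpt} to the vectors $((g_l^{(1)})_i(g_l^{(1)})_{i'})_{i<i'}$. Their squared norms are $(1+o_P(1))\binom p2$ uniformly in $l$, and $r=o(p^2)$. So the Gram matrix of the $x_l$ is $I+o_P(1)$ in spectral norm, and the same holds for the $y_l$. Condition \eqref{eq:speccond} implies $d/\log p\to\infty$, so $\max_l|\|g_l^{(3)}\|^2/d-1|=o_P(1)$. By polar decomposition, there are orthonormal families $\tilde x_l$ and $\tilde y_l$ with $\|\tilde x_1-x_1\|+\|\tilde y_1-y_1\|=o_P(1)$ and
\[
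\Big\|M-4\tilde x_1\tilde y_1^\top-\sum_{l\ge2}\tilde x_l\tilde y_l^\top\Big\|=o_P(1).
\]
By Wedin's theorem, the leading singular vectors of $M$ are $\pm x_1+o_P(1)$ and $\pm y_1+o_P(1)$. Also $\|x_1-a_1\otimes a_1\|^2=\sum_i(a_1)_i^4=o_P(1)$, and likewise for $y_1$. The reshaped matrices are therefore $\pm a_1a_1^\top+o_P(1)$ and $\pm b_1b_1^\top+o_P(1)$. A second application of Wedin's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Both lower bounds follow from Theorem \ref{thm:lower} with $P_V=P_m$, for which $t\lesssim(r/p)^{-2\alpha}$. For the upper bounds, take $d=\lceil C'r/p\rceil$ with $C'$ large, and note that $\Risk\le2$ and $p^{-10}\le1/S$. Part (b) is then \eqref{eq:upper}.

For (a), put $w=\mu_{d+1}/d$, draw independent $z_{lk}\sim N(0,1)$, and set
\[
\xi_l=\Big(1-w\sum_{k=2}^{d+1}z_{lk}^2\Big)_+^{1/2}\phi_1+\sqrt w\sum_{k=2}^{d+1}z_{lk}\phi_k .
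\]
With probability at least $1-re^{-cd}\ge1/2$, we have $\sum_kz_{lk}^2\le2d$ for all $l$. On this event $\|\xi_l\|=1$, since $2\mu_{d+1}\le1$ for large $d$, and $\|\xi_l\|_\cH^2\le1/\mu_1+2$. So all the functions lie in $\mathcal F$.

Run Algorithm \ref{alg:white} with $d+1$ basis functions, keep only the last $d$ rows of $\Phi^+$, and use $\Sigma=wI$ and $\sigma^2=2p/(Sw)$. These rows map $(\xi_l)_n$ exactly to $\sqrt w\,(z_{lk})_{k=2}^{d+1}$. Hence \eqref{eq:tab} holds with $\epsilon^2=2/(S\mu_{d+1})$. The proof of \eqref{eq:upper} bounds the risk of the posterior draw, averaged over the $z_{lk}$, by $C/(S\mu_{d+1})+p^{-10}$. Some realization in $\mathcal F$ therefore has at most twice this risk. The estimator does not use that realization.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phase}]
In (a), either $St_m\to0$ or eventually $n\le m$, where $m=\lfloor r/(2p)\rfloor$. So Theorem \ref{thm:lower} applies.

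For (b), take $d\asymp p^{\gamma+\delta}$ with $\delta>0$ small. Then Theorem \ref{thm:upper} applies, and its bounds tend to zero. Moreover, \eqref{eq:cond} eventually holds for every fixed small $\eta$. When the truth and the draw are both regular, $\theta_1$ and $\theta_1'$ are $2+O(\eta)$, and all other weights are $1+O(\eta)$. Lemma \ref{lm:coarse} then gives $\pi(1)=1$ and $\dist^2(\hat a_1,a_1)+\dist^2(\hat b_1,b_1)\le C\eta$. Consistency follows from Lemma \ref{lm:regular}, since $\eta$ is arbitrary.

For (c), optimizing over $d$ gives $d_*\lesssim\min\{p^\nu,p^{(\gamma+\beta)/(2\alpha+1)}\}$. Under either condition, one of the two exponents is smaller than $2\gamma$. So Theorem \ref{thm:lowdeg} applies with $D=\lfloor p^\delta\rfloor$ for small $\delta>0$.

For (d), take $d\asymp p^{2\gamma+\delta}$, with $\delta>0$ so small that $2\gamma+\delta<\nu$ and $(2\gamma+\delta)(2\alpha+1/2)<\beta$. Then all conditions of Theorem \ref{thm:spectral} hold.
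\end{proof}

\section{Technical Lemmas}

\begin{Lemma}[Gaussian matrices and tensors]\label{lm:gauss}
Let $G\in\R^{q\times r}$ and $G'\in\R^{q'\times r}$ be independent standard Gaussian matrices with $q,q'\le p$, and let $D$ be a fixed diagonal matrix.
\begin{enumerate}[(a)]
\item With probability at least $1-e^{-q}$, $\|GD\|\le\|D\|_\tF+3\sqrt q\,\|D\|$.
\item For $x\ge p$, with probability at least $1-2e^{-x}$, $\|GDG'^\top\|\le C(\sqrt x\,\|D\|_\tF+x\|D\|)$.
\item A standard Gaussian tensor $\cW$ of order three with all sides at most $p$ satisfies $\sup_{\|z\|=1}\|\cW\times_3z\|\le C\sqrt p$ with probability at least $1-e^{-p}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part (a) is the Gaussian Chevet inequality followed by Gaussian concentration \citep{versh}. For (b), fix unit vectors $u,v$. Then $u^\top GDG'^\top v$ has the law of $\sum_lD_{ll}z_lz_l'$ with independent standard Gaussian $z_l,z_l'$. Apply Bernstein's inequality and a union bound over $1/4$-nets of the two spheres. A bound of this form also appears in the supplement of \citet{hsz}. Part (c) follows from the Gaussian tail bound and a union bound over $1/6$-nets of the three spheres.
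\end{proof}

\begin{Lemma}[Independent subexponential columns]\label{lm:alpt}
Let $X\in\R^{N\times r}$, with $r\le N$, have independent centered columns $X_l$. Suppose $\|\langle X_l,y\rangle\|_{\psi_1}\le\psi$ for all unit vectors $y$. For $\theta\in(0,1)$,
\[
\|X^\top X/N-I\|\le C(1+\psi)^2\sqrt{r/N}\,\log(eN/r)+\theta
\]
with probability at least $1-Ce^{-c\sqrt r}-2\,\Pb(\max_l|\|X_l\|^2/N-1|\ge\theta)$.
\end{Lemma}
\begin{proof}
This is Theorem 3.3 in the arXiv version of \citet{alpt}, with sparsity equal to the number of columns, $K=1$ and $K'=\sqrt2$.
\end{proof}

In both of our applications, $\langle X_l,y\rangle$ is a centered Gaussian quadratic form with variance one. So $\psi\le C$ by the Hanson--Wright inequality.

\begin{Lemma}[Cumulant identities]\label{lm:cum}\hfill
\begin{enumerate}[(a)]
\item Let a random variable $x$ and a random vector $Z$ have all moments, and let $B_k$ be the joint cumulant tensor of $x$ and $k$ copies of $Z$. For every polynomial $f$,
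\[
\E[xf(Z)]=\sum_{k\ge0}\frac1{k!}\langle B_k,\E\nabla^kf(Z)\rangle .
\]
\item Consider several products of centered jointly Gaussian variables. Their joint cumulant is the sum, over all pairings of the Gaussian factors that connect the products, of the product of the covariances of the pairs.
\end{enumerate}
\end{Lemma}
\begin{proof}
As formal power series in $y$,
\[
\E[xe^{\langle y,Z\rangle}]=\E e^{\langle y,Z\rangle}\cdot\partial_s\log\E e^{sx+\langle y,Z\rangle}\big|_{s=0}=\E e^{\langle y,Z\rangle}\sum_{k\ge0}\frac{\langle B_k,y^{\otimes k}\rangle}{k!} .
\]
Comparing coefficients proves (a) for monomials, and hence for all polynomials. Part (b) is the formula of \citet{ls} for cumulants of products, applied to variables whose only nonzero cumulants have order two.
\end{proof}

\end{document}
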